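\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title{On the clustering of identical drivers\\ at the rest points of Logit learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rest points of payoff-based Logit learning for $N$ identical drivers and $M$ routes. Dumett and Cominetti observed numerically that the drivers gather in clusters with equal estimates, and asked why. We prove that on any network, and in fact in any symmetric game, the number of clusters is bounded independently of $N$. It is $O_{M,\varepsilon}((1+\mu)^\varepsilon)$ for every $\varepsilon>0$, where $\mu$ is the Logit parameter times the largest effect of one driver on a difference of travel times. Once $N$ is large in terms of $M$ and $\mu$, it is bounded in terms of $M$ alone. With two routes, some game has $K\geq 2$ clusters exactly when $\mu>2^K/(K-1)$, whereas for general symmetric games with $M\geq 4$ no bound polynomial in $\ln\mu$ holds. For parallel routes with strictly increasing travel times and a Logit parameter above an explicit threshold, we show that a stable rest point has at most one cluster of two or more drivers per route, and we estimate the sizes of these clusters.
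\end{abstract}

\section{Introduction}

Equilibrium models of congested networks give different accounts of how identical drivers share the available routes. In the pure equilibria of Rosenthal \cite{ros} each driver keeps to one route. In stochastic user equilibrium \cite{dag} all drivers follow the same random rule, while Wardrop's model \cite{war} specifies only the aggregate flows. A model in which equilibrium results from individual adaptation has no such pattern built in, and one may ask how many different behaviors it can sustain.

For exact best responses some answers are known. Duffy and Hopkins \cite{dh} showed that learning sorts the players of a market entry game into those who enter and those who stay out. Kets and Voorneveld \cite{kv} proved that all the players who randomize in a Nash equilibrium of the minority game use the same strategy, and they found the limits of its Logit equilibria \cite{mp} for three players. For a fixed level of noise, there are conditions for uniqueness and stability in population games and in affine Logit systems \cite{cc,wang}. We know of no general bound on the number of distinct strategies once uniqueness fails.

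We consider the learning procedure of Cominetti, Melo and Sorin \cite{cms} (see \cite{bravo} for a variant). Each driver keeps an estimate of the travel time of every route, chooses by a Logit rule with parameter $\beta$, and revises only the estimate of the route she used. For small $\beta$ the process converges to a unique rest point \cite{cms}. Dumett and Cominetti \cite{dc} described the rest points for all $\beta$ in the case of two drivers and two routes. For larger games with identical drivers they reported two numerical findings and asked for an explanation. At the non-symmetric rest points the drivers form \emph{clusters} with equal estimates, and the sizes of these clusters persist from one equilibrium to another.

In this paper we show that clustering is forced by the Logit equations, on any network and for any travel times. Let $K_M(\mu)$ be the supremum of the number of clusters over all rest points of all symmetric games with $M$ routes, any number of drivers, and interaction strength at most $\mu$ (see \eqref{mu}). It is not evident that this supremum is finite. Our main result is that, for every fixed $M$,
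\begin{equation}\label{main}
K_M(\mu)<\infty\qquad\mbox{and}\qquad K_M(\mu)=\mu^{o(1)}\quad\mbox{as }\mu\to\infty .
\end{equation}
Here the members of a cluster have exactly equal estimates, and no stability or genericity is assumed.

The model is described in \S\ref{s2}. In \S\ref{s3} we show that the strategies of a group of drivers solve a common system in $M-1$ unknowns, and that limits of such systems have isolated zeros. In \S\ref{s41} we deduce that for large populations the number of clusters is bounded in terms of $M$ alone, and in \S\ref{s42} we prove \eqref{main}. In \S\ref{s43} we show that for general symmetric games \eqref{main} cannot be improved to $\exp((\ln\mu)^{1-\varepsilon})$ with $\varepsilon>0$ independent of $M$. In \S\ref{s44} we compute $K_2(\mu)$ exactly. Finally, \S\ref{s5} treats stable rest points on parallel routes, with strictly increasing travel times and $\beta$ above a threshold independent of $N$. There each route carries at most one cluster of two or more drivers, whose size is the Nash load up to an error of order $N/\beta$ plus a term independent of $N$. An example shows that the sizes can really vary by order $N/\beta$, so the second numerical finding holds only approximately.

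\section{Adaptive dynamics with identical drivers}\label{s2}

There are $N\geq2$ drivers and $M\geq2$ routes. A driver on route $r$ has travel time $c_r(v)$, where $v\in\mathbb N^M$ counts the other drivers on each route, so that $|v|=N-1$. The model of \cite{cms,dc} is that of \emph{parallel routes}, where $c_r(v)=C^r_{1+v_r}$ with $C^r_1\leq\cdots\leq C^r_N$. Until \S\ref{s5} the functions $c_r$ are arbitrary. This covers overlapping paths in a network, and indeed every finite symmetric game.

Driver $i$ holds estimates $x^i\in\RR^M$ and, independently of the others, takes route $r$ with probability
$$\pi^{ir}=\frac{\exp(-\beta x^{ir})}{\sum_s\exp(-\beta x^{is})},\qquad\beta>0 .$$
She then moves her estimate for that route a small step towards the observed time. Writing $U_{-i}$ for the random load vector of the other drivers, the mean field dynamics \cite{cms} is
\begin{equation}\label{dyn}
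\dot x^{ir}=\pi^{ir}\big(\EE\,c_r(U_{-i})-x^{ir}\big).
\end{equation}
A \emph{cluster} of a rest point is a maximal set of drivers with the same $x^i$. It may consist of a single driver. If $\pi^i=\pi^j$ then $U_{-i}$ and $U_{-j}$ have the same law, so at a rest point $x^i=x^j$ if and only if $\pi^i=\pi^j$.

The \emph{interaction strength} of the game is
\begin{equation}\label{mu}
\mu=\beta\max\big|(c_r-c_{r'})(v+e_s)-(c_r-c_{r'})(v+e_{s'})\big|,
\end{equation}
with the maximum taken over all routes $r,r',s,s'$ and all $v$ with $|v|=N-2$. For parallel routes with $C^r_{u+1}-C^r_u\leq\Delta$ we have $\mu\leq2\beta\Delta$, and for $N=M=2$ we recover the parameter $\mu$ of \cite{dc}. If all costs lie in $[0,1]$ then $\mu\leq2\beta$.

It is convenient to eliminate route $M$. Put $d=M-1$ and $p^i=(\pi^{i1},\ldots,\pi^{id})$. For a vector $p$ with $d$ coordinates write $p_M=1-p_1-\cdots-p_d$, and let $\Sigma$ be the simplex $\{p_1,\ldots,p_M\geq0\}$. We regard $g_r=\beta(c_r-c_M)$ as a function of the first $d$ loads. Rest points then correspond one to one to Logit equilibria, that is, to the solutions of
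\begin{equation}\label{eq}
\ln(p^i_r/p^i_M)+\EE\,g_r(U_{-i})=0\qquad(i\leq N,\ r\leq d).
\end{equation}

\section{Rest points as zeros of a common system}\label{s3}

\subsection{Reduction to a single driver}

The next lemma turns the equations \eqref{eq} of $k$ drivers into one system with $k$ solutions. The randomness of the remaining drivers makes its polynomial part nearly affine. This smoothing effect is familiar in anonymous games \cite{cds,pss}.

\begin{lemma}\label{L1}
Consider a rest point and integers $k\geq2$, $b\geq1$ with $k+kb\leq N$. Suppose that $\min\{p^j_s,p^j_M\}\geq\theta_s\geq0$ for $s\leq d$ and $k<j\leq k+kb$, and put $\sigma_s=2/\sqrt{\max\{1,b\theta_s\}}$. Then there are real polynomials $\phi_1,\ldots,\phi_d$ of degree less than $k$ such that $p^1,\ldots,p^k$ all solve
\begin{equation}\label{common}
\ln(p_r/p_M)+\phi_r(p)=0\qquad(r\leq d).
\end{equation}
Moreover, for every $p\in\Sigma$, every multi-index $\alpha$ and every $s$ with $\alpha_s\geq1$,
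\begin{equation}\label{coef}
\big|\partial^\alpha\phi_r(p)/\alpha!\big|\leq(4M)^k\,\mu\,\sigma^{\alpha-e_s}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nabla_sg(v)=g(v+e_s)-g(v)$, so that $|\nabla_sg_r|\leq\mu$. Let $W\in\mathbb N^d$ be the load vector of the drivers $j>k$. Averaging over the choice of driver $j$ is the operator $1+p^j\cdot\nabla$. Let $Q(p,\zeta)$ be the part of degree less than $k$ in $\zeta$ of
$$\prod_{j\leq k}(1+p^j\cdot\zeta)\;\sum_{m<k}(-p\cdot\zeta)^m .$$
For $i\leq k$ we have $Q(p^i,\zeta)=\prod_{j\leq k,\,j\neq i}(1+p^j\cdot\zeta)$. Hence $\phi_r(p)=\EE[(Q(p,\nabla)g_r)(W)]$ satisfies $\phi_r(p^i)=\EE\,g_r(U_{-i})$, which gives \eqref{common}.

For $p\in\Sigma$, the coefficients of $Q(p+h,\zeta)$ as a polynomial in $(h,\zeta)$ have absolute sum at most $2^k\sum_{m<k}M^m\leq(2M)^k$. Each monomial $h^\alpha\zeta^\gamma$ that occurs has $\gamma\geq\alpha$ and $|\gamma|<k$. Since all $\sigma_t\leq2$, it suffices to prove that
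\begin{equation}\label{smooth}
|\EE\,\nabla^\gamma g_r(W)|\leq\mu\,\sigma^{\gamma-e_s}.
\end{equation}
Split the drivers $k+1,\ldots,k+kb$ into $k$ blocks of size $b$. Let $V$ be the load vector of one block and fix $t\leq d$. We may suppose that each of its drivers, with probability $2\theta_t$, decides by a fair coin between routes $t$ and $M$. Condition on the set of the $J$ drivers who do so and on the choices of the others. The conditional laws of $V$ and $V+e_t$ are then at $\ell^1$ distance $2^{1-J}\binom{J}{\lfloor J/2\rfloor}\leq2/\sqrt{J+1}$. Since $\EE[1/(J+1)]\leq1/\max\{1,b\theta_t\}$, the unconditional distance is at most $\sigma_t$.

The expectation in \eqref{smooth} is the integral of $\nabla_sg_r$ against the law of $W$ convolved with $|\gamma|-1$ signed measures of the form $\delta_{e_t}-\delta_0$. Pair each of them with a different block. As the $\ell^1$ norm is submultiplicative under convolution, \eqref{smooth} follows.
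\end{proof}

\subsection{Isolated zeros}

For polynomial $\phi$, a system such as \eqref{common} has no curve of solutions, by Ax's theorem \cite{ax}. When $\mu$ is unbounded we shall meet limits that are power series over a non-archimedean field. We prove the analogous statement for them. The underlying idea, classical in differential algebra, is that a logarithmic differential has a residue and an exact differential does not.

Let $F$ be an algebraically closed field of characteristic zero. The Hahn field $\HH=F((\tau^\RR))$ consists of the series $\sum_\gamma f_\gamma\tau^\gamma$ with well-ordered support, with absolute value $\exp(-\min\{\gamma:f_\gamma\neq0\})$. It is complete and algebraically closed. Every non-archimedean valued field of residue characteristic zero embeds isometrically in a field of this form \cite{kap,poo}.

The Tate algebra $\HH\langle z\rangle$ consists of the power series in $z$ whose coefficients tend to zero. We use Noether normalization \cite[\S2.2]{bosch}: every non-zero quotient of $\HH\langle z\rangle$ is a finite module over a subalgebra $\HH\langle u_1,\ldots,u_m\rangle$ which is itself a Tate algebra. The standard proof produces $u_j$ that are polynomials in $z$ with integer coefficients.

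\begin{proposition}\label{P1}
Let $\psi_1,\ldots,\psi_d\in\HH\langle z_1,\ldots,z_d\rangle$ and $0<\varrho<1$. Let $a\in\HH^d$ satisfy $|a_s|\leq1$ and $|1+\sum_sa_s|=1$. Then the series
\begin{equation}\label{Phi}
\Phi_r(z)=\ln(1+z_r)-\ln(1-a\cdot z)+\psi_r(z)\qquad(r\leq d)
\end{equation}
have finitely many common zeros in the polydisc $\max_s|z_s|\leq\varrho$. At each such zero $z^0$, the algebra $\HH[[z-z^0]]/(\Phi)$ has finite dimension over $\HH$.
\end{proposition}

\begin{proof}
The series converging on this polydisc form, after rescaling, a Tate algebra. It suffices to show that its quotient by $(\Phi)$ has finite dimension over $\HH$. If not, the quotient has a completed local ring of positive Krull dimension. The normalization of a one-dimensional integral quotient of that ring is $\HH[[t]]$. This gives a non-constant formal curve $z(t)\in\HH[[t]]^d$ with $|z_s(0)|\leq\varrho$ and $\Phi(z(t))=0$.

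Put $y_r=1+z_r$, $y_0=1-a\cdot z$ and $w(t)=1/(y_0\cdots y_d)(t)$, so that $|w(0)|=1$. Taylor expansion along the curve is a homomorphism $\HH\langle z,w\rangle\to\HH[[t]]$. Let $\mathfrak p$ be its kernel, $A=\HH\langle z,w\rangle/\mathfrak p$, and $L\subset\HH((t))$ the fraction field of $A$. Choose a normalization $\HH\langle u_1,\ldots,u_m\rangle\subset A$ with $u_j\in\mathbb Z[z,w]$. We have $m\geq1$ because the curve is not constant. Consider the tangent space
$$T=\{v\in L^{d+1}:dg(v)=0\mbox{ for all }g\in\mathfrak p\}.$$
Each of the coordinates $z_s,w$ is a simple root of a polynomial over $\HH\langle u\rangle$. Hence $v\in T$ is determined by the values $du_j(v)$, and $\dim T\leq m$. The differentials
$$\omega_r=dy_r/y_r-dy_0/y_0+d\psi_r$$
are linear forms with coefficients in $L$. They all vanish on the non-zero vector $(z'(t),w'(t))\in T\otimes_L\HH((t))$. We obtain a contradiction by showing that $m$ of them are linearly independent on $T$.

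Let $F'$ be the algebraic closure of $F(X_1,\ldots,X_m)$ and let $\HH'=F'((\tau^\RR))$. The substitution $u_j\mapsto X_j$ embeds $\HH\langle u\rangle$ isometrically in $\HH'$. As $\HH'$ is algebraically closed, this extends to an embedding of $L$, which is continuous on the finite module $A$. From now on we regard $z_s$ and $w$ as elements of $\HH'$. By continuity they have absolute value at most $1$, and every series in $\HH\langle z,w\rangle$ is mapped to its value at this point. Since $wy_0\cdots y_d=1$, all $|y_r|$ equal $1$.

Put $f_r=y_r/y_0$ and denote residues in $F'$ by a bar. The identity
$$y_0\Big(1+\sum_sa_sf_s\Big)=1+\sum_sa_s$$
and the hypothesis on $a$ show that $\bar y_0\in F(\bar f_1,\ldots,\bar f_d)$. This field then contains all $\bar z_s$ and $\bar w$, and hence all $X_j$. After renumbering, $\bar f_1,\ldots,\bar f_m$ is therefore a transcendence basis of $F'$ over $F$.

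Let $D_1,\ldots,D_m$ be the commuting derivations of $F'/F$ with $D_j\bar f_r=\delta_{jr}\bar f_r$ for $r\leq m$. Acting on coefficients, they extend to continuous $\HH$-linear derivations of $\HH'$. By the chain rule $D_j(z,w)\in T\otimes_L\HH'$, and for $j,r\leq m$,
$$\omega_r(D_j(z,w))=\delta_{jr}+D_j\eta_r,\qquad\mbox{where }\eta_r=\ln(f_r/\bar f_r)+\psi_r(z).$$
The logarithm converges because $|f_r/\bar f_r-1|<1$. A Jacobian determinant formed with commuting derivations is a divergence. Expanding in principal minors we thus get
$$\det(\delta_{jr}+D_j\eta_r)=1+\sum_jD_j\xi_j\qquad\mbox{for some }\xi_j\in\HH'.$$
If this were zero, its coefficient of $\tau^0$ would give $\sum_jD_j\xi_j^0=-1$ with $\xi^0_j\in F'$. Embed $F'$, through $\bar f_j\mapsto s_j$, in the algebraically closed field of Hahn series over $F$ in $s_1,\ldots,s_m$ with exponents in the lexicographically ordered group $\mathbb Q^m$. Derivations extend uniquely to algebraic extensions in characteristic zero, so $D_j$ becomes $s_j\partial/\partial s_j$. Each $D_j\xi_j^0$ then has constant term zero, and their sum cannot be $-1$. Hence the determinant is non-zero and $\omega_1,\ldots,\omega_m$ are independent on $T$.
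\end{proof}

\section{Counting the clusters}\label{s4}

\subsection{Large populations}\label{s41}

For $0\leq\ell\leq d$, a real $\ell\times\ell$ matrix $B$ and $h\in\CC^\ell$, consider the system
\begin{equation}\label{aff}
\ln p_r-\ln\Big(1-\sum_{s\leq\ell}p_s\Big)+(Bp)_r=h_r\qquad(r\leq\ell)
\end{equation}
on the part of $\CC^\ell$ where the arguments of the logarithms have positive real part. For $\ell=0$ we count one simple solution.

\begin{lemma}\label{L2}
There is an integer $k_M$, depending only on $M$, with the following property. For real $h$, the real solutions of \eqref{aff} are isolated in $\CC^\ell$ and their multiplicities add up to at most $k_M$.
\end{lemma}

\begin{proof}
At a real solution $p^0$, the substitution $p_s=p^0_s(1+z_s)$ gives a system of the form \eqref{Phi} with $F=\CC$. Its multiplicity at zero does not change under field extension, so it is finite by Proposition \ref{P1}. Thus $p^0$ is isolated in $\CC^\ell$.

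The solution sets of \eqref{aff} form a family definable in the o-minimal structure $\RR_{\rm an,exp}$ \cite{vdd}. Hence their numbers of connected components have a common bound $k_M$. When $h$ is moved to a nearby complex regular value, an isolated solution of multiplicity $m$ splits into $m$ simple ones. The bound on the multiplicities follows.
\end{proof}

\begin{theorem}\label{T1}
For every $M$ and $\mu$ there is $N_0$ such that, in any game with $M$ routes, $N\geq N_0$ identical drivers and interaction strength at most $\mu$, every rest point has at most $k_M$ clusters.
\end{theorem}

\begin{proof}
Otherwise there is a sequence of such games with $N\to\infty$, and of rest points at which $p^1,\ldots,p^k$ are distinct, where $k=k_M+1$. The vectors $U_{-i}$ and $U_{-j}$ differ by the position of one driver. Hence $\beta(x^{ir}-x^{is})$ and $\beta(x^{jr}-x^{js})$ differ by at most $\mu$, and
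$$e^{-\mu}\leq\pi^{ir}/\pi^{jr}\leq e^{\mu}\qquad\mbox{for all }i,j,r.$$
Along a subsequence $\pi^1,\ldots,\pi^k$ converge, and their limits have a common support. We label it $\{1,\ldots,\ell\}\cup\{M\}$.

Apply Lemma \ref{L1} with $b=\lfloor N/k\rfloor-1$. For $s\leq\ell$ we can keep $\theta_s$ away from zero, so that $\sigma_s\to0$. By \eqref{coef} at $p=0$, the polynomials $\psi_r=\phi_r-\phi_r(0)$ have bounded coefficients, and they converge along a further subsequence. The same estimate shows that their limits are linear on the subspace $p_{\ell+1}=\cdots=p_d=0$.

Write \eqref{common} as
\begin{equation}\label{entire}
p_r=\lambda_r\,p_M\,e^{-\psi_r(p)},\qquad\lambda_r=(p^1_r/p^1_M)\,e^{\psi_r(p^1)} .
\end{equation}
The numbers $\lambda_r$ converge, and the limit is zero exactly when $r>\ell$. So \eqref{entire} converges locally uniformly on $\CC^d$. Near the limits of $p^1,\ldots,p^k$, the limiting system is equivalent, with the same multiplicities, to $p_{\ell+1}=\cdots=p_d=0$ together with a system \eqref{aff} with real $h$. By Lemma \ref{L2} and Rouch\'e's theorem in several variables, \eqref{entire} eventually has at most $k_M$ solutions near these points. This is a contradiction.
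\end{proof}

\noindent{\sc Remark.} For two routes one may take $k_2=3$, since $\ln(p/(1-p))$ has a positive third derivative. In general $k_M\geq2^M-1$, even for parallel routes. To see this let $C^r_u=\delta u$ with $\beta\delta>M$, and let $N\geq2^M-1$. For $0<m<M$ the intermediate value theorem gives $y_m>z_m>0$ with
$$my_m+(M-m)z_m=1,\qquad\ln(y_m/z_m)=\beta\delta(y_m-z_m).$$
For every set of $m$ routes let one driver use probability $y_m$ on that set and $z_m$ outside it. Let the remaining drivers choose uniformly. All expected loads equal $N/M$, and \eqref{eq} holds.

\subsection{Populations of any size}\label{s42}

Theorem \ref{T1} already gives $K_M(\mu)\leq\max\{N_0,k_M\}<\infty$. To control the dependence on $\mu$ we take limits in Robinson's asymptotic field \cite{lr}, where quantities of polynomial growth remain finite.

\begin{theorem}\label{T2}
For every $M$ and $\varepsilon>0$ there is a constant $A(M,\varepsilon)$ such that
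$$K_M(\mu)\leq A(M,\varepsilon)\,(1+\mu)^\varepsilon\qquad\mbox{for all }\mu\geq0 .$$
\end{theorem}

\begin{proof}
Otherwise there is a sequence of rest points with $K_n\to\infty$ clusters, in games with interaction strengths $\mu_n\leq K_n^{1/\varepsilon}$. We usually omit the index $n$, which is taken large.

\emph{Step 1: a group of similar drivers.}
Choose one driver from each cluster and put $c=1/(4M)$. Call route $r$ rare for driver $i$ if $\pi^{ir}<K^{-\ln K}$. For each route record either that it is rare, or the interval containing $\ln\pi^{ir}$ in a grid of mesh $K^{-c}$. There are at most $(K^c\ln^2K+2)^M\leq K^{1/2}$ records. Hence at least $K^{1/2}$ of the chosen drivers have the same record, and we number them first. After passing to a subsequence and relabeling, route $M$ is a most likely route of driver $1$, and the rare routes are $\ell+1,\ldots,d$. Throughout the group $p^i_M\geq1/(2M)$.

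Apply Lemma \ref{L1} with $k=\lfloor\sqrt{\ln K}\rfloor$ and $b=\lfloor K^{1/3}\rfloor$, taking $\theta_s=p^1_s/2$ for $s\leq\ell$ and $\theta_s=0$ otherwise. For $i\leq k$,
$$p^i_s\sigma_s\leq\max\{6b^{-1/2},\,2K^{-\ln K}\}\leq K^{-1/7}.$$
Substitute $p_s=p^i_s(1+z_s)$ in \eqref{common}. The result is a real system $\Phi^i$ of the form \eqref{Phi}, with $a=p^i/p^i_M$ and $\psi_r(z)=\phi_r(p)-\phi_r(p^i)$. It vanishes at the distinct points $z^{ij}$, $j\leq k$, given by $z^{ij}_s=p^j_s/p^i_s-1$. Put $B=1+1/\varepsilon$. Since $(4M)^k=K^{o(1)}$, estimate \eqref{coef} gives
\begin{equation}\label{decay}
|\mbox{coefficient of }z^\alpha\mbox{ in }\psi_r|\leq K^{B-|\alpha|/7},\qquad|\partial_s\phi_r|\leq K^B\mbox{ on }\Sigma .
\end{equation}
Also $a_s\geq0$ and $1+\sum_sa_s\leq2M$.

\emph{Step 2: passage to the limit.}
Fix a non-principal ultrafilter $\mathcal U$ on the indices $n$. For a complex sequence $\xi$ put $|\xi|_*=\lim_{\mathcal U}|\xi_n|^{1/\ln K_n}$, so that $|K^\gamma|_*=e^\gamma$. Call $\xi$ moderate if $|\xi|_*<\infty$ and negligible if $|\xi|_*=0$. The moderate sequences modulo the negligible ones form a field $\mathbb A$ with non-archimedean absolute value $|\cdot|_*$. Non-zero integers have absolute value $1$, so $\mathbb A$ embeds in a Hahn field $\HH$.

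Since $k\to\infty$, the sequences $\Phi^i$ and $z^{ij}$ are eventually defined for any fixed $i,j\geq1$. By \eqref{decay}, the classes of the coefficients of $\Phi^i$ define a system $\hat\Phi^i$ that satisfies the hypotheses of Proposition \ref{P1}. At a point with $\max_s|z_s|_*<1$, the tails of the series $\Phi^i$ tend to zero for $|\cdot|_*$. Hence passing to classes commutes with evaluation at such a point.

\emph{Step 3: infinitely many drivers are negligibly close.}
Let $\tilde z^j$ be $z^{1j}$ with its rare coordinates replaced by zero. Its coordinates are at most $2K^{-c}$ in modulus. The replacement moves $p^j$ by a negligible amount inside $\Sigma$, so \eqref{decay} shows that $\Phi^1_r(\tilde z^j)$ is negligible for $r\leq\ell$. Thus the classes of $\tilde z^1,\tilde z^2,\ldots$ lie in the polydisc of radius $e^{-c}$ and solve
$$\hat\Phi^1_r(z_1,\ldots,z_\ell,0,\ldots,0)=0\qquad(r\leq\ell).$$
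By Proposition \ref{P1} in dimension $\ell$ they take finitely many values (trivially so if $\ell=0$). Hence there is an infinite set $J$ of positive integers such that $p^j-p^i$ is negligible for all $i,j\in J$. By \eqref{common},
$$\ln(p^j_r/p^i_r)=\ln(p^j_M/p^i_M)-\phi_r(p^j)+\phi_r(p^i).$$
It follows that for $i,j\in J$ all coordinates of $z^{ij}$ are negligible, including the rare ones.

\emph{Step 4: only finitely many can be so close.}
Fix $i\in J$ and write $\Phi=\Phi^i$. By Proposition \ref{P1} there is $q\geq1$ such that the ideal $(\hat\Phi)\subset\HH[[z]]$ contains every monomial $z^\alpha$ of degree $q$. Hence there are polynomials $H_{\alpha r}$ of degree at most $q$ such that $z^\alpha-\sum_rH_{\alpha r}\hat\Phi_r$ has no terms of degree at most $q$. This is a finite linear system over $\mathbb A$, so it has a solution over $\mathbb A$. Choosing representatives, we obtain complex power series
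$$E_\alpha=z^\alpha-\sum_rH_{\alpha r}\Phi_r$$
whose coefficients of degree at most $q$ are negligible.

Write $\|f\|_\rho=\sum_\gamma|f_\gamma|\rho^{|\gamma|}$. By \eqref{decay} there is $B'>0$ such that $\|E_\alpha\|_{1/(4M)}\leq K^{B'}$ for $\mathcal U$-almost all $n$. Take $\rho=K^{-B'-1}$. The terms of degree greater than $q$ contribute at most $K^{B'}(4M\rho)^{q+1}=(4M)^{q+1}\rho^q/K$ to $\|E_\alpha\|_\rho$. Therefore, for $\mathcal U$-almost all $n$,
$$\|E_\alpha\|_\rho\leq\rho^q/2\qquad(|\alpha|=q).$$

For such an $n$ let $Z$ be the zero set of $\Phi$ in the complex polydisc of radius $\rho$. On $Z$ we have $z^\alpha=E_\alpha$. Any series $f$ with $\|f\|_\rho<\infty$ can be written as $P+\sum_{|\alpha|=q}z^\alpha R_\alpha$, with $\deg P<q$ and $\|P\|_\rho+\rho^q\sum\|R_\alpha\|_\rho=\|f\|_\rho$. So $f$ agrees on $Z$ with $P+\sum E_\alpha R_\alpha$, where the last sum has norm at most $\|f\|_\rho/2$. By iteration, $f$ agrees on $Z$ with a polynomial of degree less than $q$.

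Polynomials take arbitrary values on a finite set, so $Z$ has at most $q^d$ points. But any fixed $q^d+1$ of the distinct points $z^{ij}$, $j\in J$, lie in $Z$ for $\mathcal U$-almost all $n$. This contradiction proves the theorem.
\end{proof}

\noindent{\sc Remark.} Theorems \ref{T1} and \ref{T2} also apply to a class of interchangeable drivers within a population that has other destinations or other Logit parameters. It suffices to average the travel times over the choices of the drivers outside the class.

\subsection{A lower bound for general symmetric games}\label{s43}

Theorem \ref{T2} is close to optimal when $M$ is large. In the following construction the travel time of a route depends on all the loads.

\begin{theorem}\label{T3}
For every $M\geq4$ there is $c>0$ such that, for all large $\mu$,
$$K_M(\mu)\geq\exp\big(c\,(\ln\mu)^{1-1/(M-2)}\big).$$
\end{theorem}

\begin{proof}
Put $m=M-3$. For each large $K$ we construct a game with $K$ drivers and $\ln\mu\leq O((\ln K)^{1+1/m})$ that has a rest point with $K$ clusters. This implies the claim.

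Let $n$ be the least multiple of $6$ with $(4/3)^{n/2}\geq2K$, and let $h=\lceil n^{1/m}\rceil$. Consider the curve in $\CC^d$
$$f(u)=K^{-1}\big(1+u,\,(1+u)^h,\ldots,(1+u)^{h^{m-1}},\,(1+u)^n,\,(1-u)^n\big).$$
The polynomial $P=f_{d-1}+f_d$ is even and has purely imaginary zeros. Its least modulus on the circle $|u|=1/\sqrt3$ is therefore attained on the imaginary axis, where it equals $2(4/3)^{n/2}/K\geq4$. For $u$ near zero, Cauchy's formula can be written in Hermite's form
$$\ln f_r(u)=\sum_{l\geq0}\frac{P(u)^l}{2\pi\mathrm i}\oint_{|s|=1/\sqrt3}\frac{P(s)-P(u)}{s-u}\;\frac{\ln f_r(s)}{P(s)^{l+1}}\,ds .$$
The right side equals $\sum_{j<n}\sum_{l\geq0}b_{jl}(1+u)^jP(u)^l$, with real coefficients $|b_{jl}|\leq e^{O(n)}4^{-l}$. Writing $j$ in base $h$ expresses $(1+u)^j$ as a monomial of degree at most $mh$ in $Kf_1,\ldots,Kf_m$. Thus $\ln f_r(u)=\Psi_r(f(u))$ for a real power series $\Psi_r$ whose coefficients have absolute sum
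$$\|\Psi_r\|_1\leq e^{O(n)}K^{mh}=\exp\big(O((\ln K)^{1+1/m})\big).$$

Choose distinct real $u_1,\ldots,u_K$ so near zero that this identity applies and the positive vectors $f^i=f(u_i)$ have coordinate sums $|f^i|\leq2d/K$. Give driver $i$ the strategy $p^i=f^i/(1+|f^i|)$. The generating function of her choice is $\chi_i(\zeta)=(1+f^i\cdot\zeta)/(1+|f^i|)$.

Define a linear functional $\mathcal L_r$ on monomials in $\zeta$ by the following identity of power series in $y$:
$$\sum_\alpha\frac{|\alpha|!}{\alpha!}\,(-y)^\alpha\,\mathcal L_r(\zeta^\alpha)=\frac{\Psi_r(y)}{1+y_1+\cdots+y_d}.$$
Multinomial coefficients are non-decreasing in each $\alpha_s$, so $|\mathcal L_r(\zeta^\alpha)|\leq\|\Psi_r\|_1$. Hence $\mathcal L_r$ extends to series with summable coefficients, and $\mathcal L_r(1/\chi_i)=\Psi_r(f^i)=\ln f^i_r$. Now set $\beta=1$, $c_M=0$ and
$$c_r(v)=-\mathcal L_r\big(\zeta_1^{v_1}\cdots\zeta_d^{v_d}/(\chi_1\cdots\chi_K)\big)\qquad(r\leq d).$$
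Then $\EE\,c_r(U_{-i})=-\mathcal L_r(1/\chi_i)=-\ln(p^i_r/p^i_M)$, which is \eqref{eq}. Finally,
$$|c_r|\leq\|\Psi_r\|_1\prod_{i\leq K}\frac{1+|f^i|}{1-|f^i|}=O(\|\Psi_r\|_1),$$
which gives the required bound on $\mu$.
\end{proof}

\subsection{The case of two routes}\label{s44}

In the $2\times2$ game of \cite{dc}, symmetry can break only when $\mu>4$. This is the first of a sequence of exact thresholds.

\begin{theorem}\label{T4}
For every $K\geq2$,
$$K_2(\mu)\geq K\quad\Longleftrightarrow\quad\mu>\frac{2^K}{K-1}.$$
When this holds, $K$ clusters already occur in a game with $K$ drivers on two parallel routes. In particular $K_2(\mu)=\log_2\mu+\log_2\log_2\mu+O(1)$ as $\mu\to\infty$.
\end{theorem}

\begin{proof}
Suppose that drivers $1,\ldots,K$ take route $1$ with distinct probabilities $p_i=1-q_i$. Let $W$ be the load that the other drivers put on this route. Put $g(u)=\EE\,g_1(u+W)$ for $0\leq u<K$, and $\gamma_u=g(u+1)-g(u)$, so that $\gamma_u\leq\mu$. Let $S_{-i}$ count the drivers on route $1$ among the first $K$, omitting $i$, and define $S_{-ij}$ likewise. Then \eqref{eq} reads
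\begin{equation}\label{two}
\EE\,g(S_{-i})=-\ln(p_i/q_i)\qquad(i\leq K).
\end{equation}
Let $P(t)=\prod_i(q_i+p_it)$. The generating functions $P(t)/(q_i+p_it)$ of the $S_{-i}$ are linearly independent, since $P$ has distinct roots. So \eqref{two} has a unique solution $g$. Its increments are
\begin{equation}\label{gam}
\gamma_u=\int_0^\infty\frac{t^u}{P(t)}\,dt\qquad(0\leq u\leq K-2).
\end{equation}
Indeed, any function $g$ with these increments satisfies
\begin{align*}
\EE\,g(S_{-i})-\EE\,g(S_{-j})&=(p_j-p_i)\,\EE\,\gamma_{S_{-ij}}\\
&=\int_0^\infty\frac{(p_j-p_i)\,dt}{(q_i+p_it)(q_j+p_jt)}=\ln\frac{p_j}{q_j}-\ln\frac{p_i}{q_i},
\end{align*}
so it solves \eqref{two} after adding a constant.

Let $\bar p=1-\bar q$ be the mean of the $p_i$. The inequality of arithmetic and geometric means gives $P(t)<(\bar q+\bar pt)^K$ for $0<t\neq1$. Integrating,
$$\gamma_0>\frac1{(K-1)\bar p\,\bar q^{\,K-1}},\qquad\gamma_{K-2}>\frac1{(K-1)\bar q\,\bar p^{\,K-1}} .$$
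Since $\bar p\bar q\leq1/4$, we get $\mu\geq\sqrt{\gamma_0\gamma_{K-2}}>2^K/(K-1)$.

Conversely, take $N=K$ and distinct $p_i$ close to $1/2$. Let route $2$ have a constant travel time $C$, and let $C^1_{1+u}=C+g(u)/\beta$, where $g$ solves \eqref{two}. By \eqref{gam} these times are increasing, and the interaction strength is $\max_u\gamma_u$. As all $p_i\to1/2$, we have $\gamma_u\to2^K/\big[(K-1)\binom{K-2}{u}\big]$, which is at most $2^K/(K-1)$.
\end{proof}

\section{Stable clusters on parallel routes}\label{s5}

We now return to parallel routes and assume that
\begin{equation}\label{inc}
0<\delta\leq C^r_{u+1}-C^r_u\leq\Delta\qquad\mbox{for all }r\mbox{ and }1\leq u<N.
\end{equation}
For $i\neq j$, let $U^r_{-ij}$ be the load of route $r$ without drivers $i$ and $j$, and put
$$\Lambda^r_{ij}=\EE\big[C^r_{2+U^r_{-ij}}-C^r_{1+U^r_{-ij}}\big]\in[\delta,\Delta].$$
As in \cite[Lemma 1]{dc}, the linearization of \eqref{dyn} at a rest point is
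\begin{equation}\label{lin}
\dot v^{ir}=-\pi^{ir}\Big(v^{ir}+\beta\sum_{j\neq i}\Lambda^r_{ij}(B_jv^j)_r\Big),\qquad B_j=\mathrm{diag}(\pi^j)-\pi^j(\pi^j)^\top.
\end{equation}
The next theorem only requires that \eqref{lin} have no positive real eigenvalue. This holds at every Lyapunov stable rest point.

\begin{theorem}\label{T5}
Assume \eqref{inc} and $\beta\delta>\max\{2M,\,20\Delta/\delta\}$, and put $K=K_M(2\beta\Delta)$. Consider a rest point at which \eqref{lin} has no positive real eigenvalue.
\begin{itemize}
\item[(a)] Each cluster of two or more drivers uses one route with probability at least $1-2/(\beta\delta)$, and different such clusters use different routes. All but at most $K$ drivers belong to these at most $M$ clusters.
\item[(b)] Let $n_r$ be the size of the cluster attached to route $r$, or zero if there is none. If $u^*$ is the load vector of any pure Nash equilibrium, then
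$$|n_r-u^*_r|\leq\frac{2M\Delta}{\delta}\Big(\frac{2N}{\beta\delta}+K+1\Big)\qquad\mbox{for all }r.$$
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $\eta=2/(\beta\delta)<1/M$. Let $i\neq i'$ have the same strategy $p\in\RR^M$, and let $\Lambda=\mathrm{diag}(\Lambda^s_{ii'})$. The perturbations with $v^i=-v^{i'}=v$ and all other components zero form an invariant subspace of \eqref{lin}. On it
$$\dot v=-\mathrm{diag}(p)\,\Lambda\,(\Lambda^{-1}-\beta B_i)\,v .$$
As $\mathrm{diag}(p)\Lambda$ is positive definite, the absence of a positive eigenvalue forces $\beta B_i\preceq\Lambda^{-1}$. The diagonal entries give $p_s(1-p_s)\leq\eta/2$, hence $\min\{p_s,1-p_s\}\leq\eta$. The largest coordinate $p_r$ exceeds $\eta$, so $p_r\geq1-\eta>1/2$.

The same matrix inequality gives $\beta B_i\Lambda B_i\preceq B_i$. If $\sum_sw_s=0$, then $w=B_iv$ for $v_s=w_s/p_s$. Therefore
\begin{equation}\label{second}
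\sum_sa_sw_s^2\geq0\quad\mbox{whenever }\sum_sw_s=0,\qquad\mbox{where }a_s=\frac1{p_s}-\beta\Lambda^s_{ii'} .
\end{equation}
Since $a_r<2-\beta\delta<0$, the choice $w=e_s-e_r$ shows that $a_s>0$ for $s\neq r$.

Suppose that two drivers $j\neq j'$ share a strategy $p'\neq p$ attached to the same route $r$. Define $a'_s$ in the same way and put $w=p-p'$. The loads $U^s_{-ij}$ and $U^s_{-ii'}$ differ by replacing driver $i'$ with driver $j$. Hence $|\Lambda^s_{ij}-\Lambda^s_{ii'}|\leq\Delta|w_s|$, and likewise $|\Lambda^s_{ij}-\Lambda^s_{jj'}|\leq\Delta|w_s|$. From $x^{js}-x^{is}=\Lambda^s_{ij}w_s$ we see that
\begin{equation}\label{kappa}
\kappa=\ln p_s-\ln p'_s-\beta\Lambda^s_{ij}w_s
\end{equation}
does not depend on $s$. Exchanging the two clusters if necessary, assume $\kappa\geq0$.

If $w_s<0$ for some $s\neq r$, the inequality $-\ln(1-t)\geq t+t^2/2$ for $0\leq t<1$ gives
$$-\kappa\geq a'_s|w_s|+\Big(\frac1{2\eta^2}-\beta\Delta\Big)w_s^2>0,$$
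which is impossible. So $w_s\geq0$ for all $s\neq r$, and $W=-w_r=\sum_{s\neq r}w_s$ is positive.

Multiply \eqref{kappa} by $w_s$ and add over $s$. Use the same inequality for $s\neq r$, and $\ln(1+t)\geq t-t^2/2$ for $s=r$. This gives
$$0\geq\sum_sa_sw_s^2+\sum_{s\neq r}\frac{w_s^3}{2p_s^2}-(2+2\beta\Delta)W^3 .$$
The first sum is non-negative by \eqref{second}. By H\"older's inequality the second is at least $W^3/(2(1-p_r)^2)\geq(\beta\delta)^2W^3/8$. But $(\beta\delta)^2/8>\frac52\beta\Delta>2+2\beta\Delta$, a contradiction.

Each remaining driver forms a cluster by herself, so there are at most $K$ of them.

(b) Put $\mathcal E=\eta N+K+1$ and $C^s_0=C^s_1-\delta$. The expected number of drivers who are alone in their cluster, or who are away from its route, is at most $\eta N+K$. Hence $|x^{is}-C^s_{n_s}|\leq\Delta\mathcal E$ for all $i$ and $s$.

If $n_r>u^*_r$, there is a route $s$ with $n_s<u^*_s$. A driver in the cluster of route $r$ has $x^{ir}\leq x^{is}$, and the Nash condition gives $C^s_{u^*_s}\leq C^r_{u^*_r+1}$. Therefore
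$$C^r_{n_r}\leq C^s_{n_s}+2\Delta\mathcal E\leq C^r_{u^*_r+1}-\delta+2\Delta\mathcal E .$$
By \eqref{inc}, $n_r-u^*_r\leq2\Delta\mathcal E/\delta$ for every $r$. Since $\sum_r(u^*_r-n_r)\leq K$, we also get $u^*_r-n_r\leq K+2(M-1)\Delta\mathcal E/\delta\leq2M\Delta\mathcal E/\delta$.
\end{proof}

For large $\beta$ and $N$ the proportions of the clusters are thus nearly the same at all stable rest points. The term $N/(\beta\delta)$ cannot be removed. The mechanism is the hysteresis known from chains of bistable elements \cite{pt}.

\begin{proposition}\label{P2}
Let $M=2$, $C^1_u=C^2_u=\delta u$ and $\beta\delta\geq4$. For every integer $n$ with $|n-N/2|\leq N/(8\beta\delta)$ there is an asymptotically stable rest point with two clusters, of sizes $n$ and $N-n$.
\end{proposition}

\begin{proof}
Here $\mu=2\beta\delta\geq8$. Let $p_i=1-q_i$ be the probability of route $1$, and put $G(p)=\ln\frac p{1-p}-\mu(p-\frac12)$. Equations \eqref{eq} say that $G(p_i)=h$ for all $i$, where $h=\mu(N/2-\sum_jp_j)$.

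The function $G$ increases on $(0,1/\mu]$ and satisfies $G(1-p)=-G(p)$. Also $G(1/(2\mu))=(\mu-1)/2-\ln(2\mu-1)>0$. Put $h_0=G(1/\mu)>0$, and for $|h|\leq h_0$ let $p(h)\in(0,1/\mu]$ solve $G(p)=h$. By symmetry assume $n\leq N/2$. Placing $n$ drivers at $1-p(-h)$ and the others at $p(h)$ gives a rest point if
$$n-N/2=n\,p(-h)-(N-n)\,p(h)-h/\mu .$$
At $h=0$ the right side is at least $n-N/2$. At $h=h_0$ it is at most $-N/(4\mu)\leq n-N/2$, since $p(-h_0)\leq1/(2\mu)$. So a solution exists, and it has $\mu p_iq_i<1$ for all $i$.

Suppose that $v$ is an eigenvector of \eqref{lin} whose eigenvalue has $\mathrm{Re}\,\lambda\geq0$. Put $w_i=-\beta p_iq_i(v^{i1}-v^{i2})$ and $S=\sum_iw_i$. Then
$$v^{i1}=\frac{\delta p_i}{\lambda+p_i}(S-w_i),\qquad v^{i2}=-\frac{\delta q_i}{\lambda+q_i}(S-w_i).$$
The number $\Gamma_i=\frac12\big(\frac{p_i}{\lambda+p_i}+\frac{q_i}{\lambda+q_i}\big)$ is a non-zero point of the closed disc with diameter $[0,1]$, so $\mathrm{Re}(1/\Gamma_i)\geq1$. Eliminating $v$ we obtain
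$$\Big(\frac1{\mu p_iq_i\Gamma_i}-1\Big)w_i+S=0,$$
where the bracket has positive real part. Multiplying by $\bar w_i$, adding over $i$ and taking real parts gives $w=0$. Hence $v=0$, a contradiction.
\end{proof}

\section{Summary and future work}

We have shown that at a Logit equilibrium of a symmetric game with a fixed number of actions, the number of distinct strategies is bounded independently of the number of players, and grows more slowly than any power of the interaction strength. This accounts for the clusters observed in \cite{dc}. On parallel routes, under the hypotheses of Theorem \ref{T5}, stability attaches the clusters to routes and fixes their sizes approximately. Proposition \ref{P2} shows that it need not fix them exactly.

The proofs of Theorems \ref{T1} and \ref{T2} give no explicit constants. It would be useful to know the best value of $k_M$, and whether $K_M(\mu)\leq\exp((\ln\mu)^{1-c_M})$ for some $c_M>0$ and all large $\mu$. The lower bound in Theorem \ref{T3} uses interacting routes, so a bound polynomial in $\ln\mu$ remains possible for parallel routes.

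Finally, our results concern rest points and their local stability, and they do not assert that learning converges. A natural next question is whether identical drivers must also form few clusters along trajectories that do not approach a rest point.

\begin{thebibliography}{99}
\bibitem{ax} J. Ax, On Schanuel's conjectures, \emph{Ann. of Math.} 93 (1971), 252--268.
\bibitem{bosch} S. Bosch, \emph{Lectures on Formal and Rigid Geometry}, Lecture Notes in Math. 2105, Springer, 2014.
\bibitem{bravo} M. Bravo, An adjusted payoff-based procedure for normal form games, arXiv:1106.5596.
\bibitem{cds} Y. Cheng, I. Diakonikolas and A. Stewart, Playing anonymous games using simple strategies, \emph{Proc. SODA} (2017), 616--631.
\bibitem{cc} L. Cianfanelli and G. Como, On the stability of the logit dynamics in population games, arXiv:2307.03507.
\bibitem{cms} R. Cominetti, E. Melo and S. Sorin, A payoff-based learning procedure and its application to traffic games, \emph{Games Econom. Behav.} 70 (2010), 71--83.
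\bibitem{dag} C. Daganzo and Y. Sheffi, On stochastic models of traffic assignment, \emph{Transportation Sci.} 11 (1977), 253--274.
\bibitem{vdd} L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, \emph{Israel J. Math.} 85 (1994), 19--56.
\bibitem{dh} J. Duffy and E. Hopkins, Learning, information, and sorting in market entry games: theory and evidence, \emph{Games Econom. Behav.} 51 (2005), 31--62.
\bibitem{dc} M. A. Dumett and R. Cominetti, On the stability of an adaptive learning dynamics in traffic games, arXiv:1807.01256.
\bibitem{kap} I. Kaplansky, Maximal fields with valuations, \emph{Duke Math. J.} 9 (1942), 303--321.
\bibitem{kv} W. Kets and M. Voorneveld, Congestion, equilibrium and learning: the minority game, arXiv:0708.3542.
\bibitem{lr} A. H. Lightstone and A. Robinson, \emph{Nonarchimedean Fields and Asymptotic Expansions}, North-Holland, 1975.
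\bibitem{mp} R. McKelvey and T. Palfrey, Quantal response equilibria for normal form games, \emph{Games Econom. Behav.} 10 (1995), 6--38.
\bibitem{pss} R. Peretz, A. Schreiber and E. Schulte-Geers, The Lipschitz constant of perturbed anonymous games, arXiv:2004.14741.
\bibitem{poo} B. Poonen, Maximally complete fields, \emph{Enseign. Math.} 39 (1993), 87--106.
\bibitem{pt} G. Puglisi and L. Truskinovsky, Mechanics of a discrete chain with bi-stable elements, \emph{J. Mech. Phys. Solids} 48 (2000), 1--27.
\bibitem{ros} R. W. Rosenthal, A class of games possessing pure-strategy Nash equilibria, \emph{Internat. J. Game Theory} 2 (1973), 65--67.
\bibitem{wang} T. Wang, Sharp spectral thresholds for logit fixed points, arXiv:2605.15651.
\bibitem{war} J. G. Wardrop, Some theoretical aspects of road traffic research, \emph{Proc. Inst. Civil Engineers, Part II} 1 (1952), 325--378.
\end{thebibliography}

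\end{document}
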